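\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ntr}{\overline{\operatorname{tr}}\,}
\newcommand{\tO}{\widetilde O}
\newcommand{\fp}{\mathsf p}
\newcommand{\fs}{\mathsf s}
\newcommand{\fy}{\mathsf y}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\wR}{\omega_{\mathrm{RFM}}}
\newcommand{\pw}{^{\otimes(p-1)}}

\title{A recursive feature machine recovers the central subspace with Bayes-optimal error before any method can predict}
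\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much cheaper it is to learn a representation than to learn a predictor, in a Gaussian multi-index model $f^*(x)=h(Ux)$ whose rank $r$ grows with the dimension $d$. The link $h$ is an isotropic random function with no component of degree below $p\ge3$. From $n\ll r^p$ samples no method predicts better than the zero function, even if it is given $U$. We show that the central subspace nevertheless becomes learnable at $n\asymp\sqrt{dr\cdot r^p}$, and we compute the exact Bayes risk on this scale for $r\ge d^{1/(p-1)+\epsilon}$. Our main result is algorithmic. For $r\asymp d$ we analyze a cross-fitted Recursive Feature Machine (RFM), which alternates kernel ridge regression with an update of the kernel metric by the Average Gradient Outer Product (AGOP). Its error follows an explicit recursion, and its limiting error equals the Bayes risk whenever that error is at most $1/p$. This holds once $n$ exceeds an explicit multiple of $rd^{p/2}$, and on the whole critical scale if $r/d\ge1-1/p$. Thus order $d^{p/2+1}$ samples yield an optimal representation, while nontrivial prediction needs order $d^p$.
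\end{abstract}

\section{Introduction}

Feature learning is often described in two stages. A method first finds the directions of the input that matter, and then it fits a function of those directions. This account is informative only if the first stage can succeed while the second is still out of reach. Two questions follow. How much less data does a representation need than a predictor? And do the gradients of fitted predictors extract everything that the data say about the representation?

We consider these questions for multi-index regression,
\begin{equation}\label{eq:model}
y=f^*(x)+\varepsilon,\qquad f^*(x)=h(Ux),
\end{equation}
where $U\in\R^{r\times d}$ satisfies $UU^\top=I_r$. The representation is the central subspace $\mathrm{row}(U)$, which we identify with the projection $P=U^\top U$. The Average Gradient Outer Product (AGOP) of a function $f$ is $\E[\nabla f(x)\nabla f(x)^\top]$. Recursive Feature Machines (RFM) \cite{rfm} fit kernel ridge regression (KRR), use the AGOP of the fit to change the metric inside the kernel, and repeat.

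Zhu, Davis, Drusvyatskiy and Fazel \cite{zhu} proved that the AGOP of one KRR fit can recover the central subspace while the fit is still inaccurate. They take $r$ fixed and $n=d^{p+\delta}$ hypercube samples, so that KRR has learned the part of $f^*$ of degree at most $p$. This separates representation from prediction for one algorithm. It does not separate the two tasks: for fixed $r$ a polynomial link has boundedly many coefficients, and almost all of the statistical cost lies in $U$. It also leaves open whether the AGOP uses the data efficiently, and how much is gained by iterating.

\paragraph{Subspace recovery before any prediction.}
We let $r$ grow and take a random link whose lowest degree is $p\ge3$. The subspace has order $dr$ parameters, and the leading part of the link has order $r^p$. For $n\ll r^p$ every predictor is asymptotically useless. We show that the subspace is learned at the geometric mean of the two counts,
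\[
n\asymp\sqrt{dr\cdot r^p}.
\]
This is far below $r^p$ as soon as $r^{p-1}\gg d$. When $r\asymp d$, a cross-fitted RFM works on this scale. Every predictor it fits has trivial test error. Yet, under an explicit condition, no estimator has a smaller limiting subspace error, whatever its running time.

\paragraph{Contributions.}
First, we compute the Bayes risk for the central subspace (Theorem~\ref{thm:bayes}). For $r=o(d)$ it jumps at an explicit threshold (Corollary~\ref{cor:threshold}). Second, for $r\asymp d$ we find the exact error of the cross-fitted RFM after any fixed number of rounds, with the same sample reused in all rounds (Theorem~\ref{thm:se}). Third, we prove that the two answers coincide whenever the limiting RFM error is at most $1/p$ (Theorem~\ref{thm:opt}). Section~\ref{sec:fl} draws the consequences and gives a recovery guarantee for deterministic links that also applies when $r\ll d$.

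\subsection{Notation}

\paragraph{Matrices and tensors.}
The operator, Frobenius and nuclear norms are $\|\cdot\|_\op$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We put $\ntr=d^{-1}\tr$. A scalar function acts on a symmetric matrix through its eigenvalues. A tensor $A$ of order $k$ is read as a $d\times d^{k-1}$ matrix, and $A^{[j]}$ is its $d^j\times d^{k-j}$ flattening. The normalized Hermite tensors are
$H_k(x)=(-1)^k(k!)^{-1/2}e^{\|x\|^2/2}\nabla^ke^{-\|x\|^2/2}$.

\paragraph{Asymptotics.}
Limits are taken as $d\to\infty$, and constants in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $d$. The symbol $o_\PP$ refers to convergence in probability. For a random variable $Z$, we write $Z=\tO(b)$ if $\|Z\|_{L_k}=O(d^\epsilon b)$ for all fixed $k$ and $\epsilon>0$. Such bounds can be multiplied, and they survive maxima over polynomially many variables.

\section{Related work}

\paragraph{AGOP and kernel-based feature learning.}
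The closest work is \cite{zhu}, described above. Its authors treat coordinate-wise reweighting for sparse targets in \cite{irkm}. Cheng et al.~\cite{cheng} control the whole trajectory of linear RFM. Dandi et al.~\cite[Appendix I]{dandi} argue that the sample size needed by an AGOP update is tied to the prediction threshold of the preceding fit. Our results show that cross-fitting and a suitable kernel remove this link.

\paragraph{Multi-index models.}
For fixed rank, sharp sample exponents are given in \cite{leap,harmonic}. Damian, Lee and Soltanolkotabi \cite{dls} track the dependence on $r$ when the expected Hessian is nondegenerate, whereas it vanishes in our model. At rank proportional to $d$, the exact Bayes risk for quadratic networks was predicted in \cite{maillard} and proved in \cite{xu}. The algorithm of \cite{maillard} combines message passing with eigenvalue shrinkage, as ours does. Other activations are studied by non-rigorous methods in \cite{barbier}. In these extensive-rank works $n\asymp d^2$, and the predictor is learned along with the weights.

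\paragraph{Estimation without prediction.}
Kong and Valiant \cite{kv} estimate the explained variance of a linear model from the square root of the number of samples needed to fit it. In multi-task regression, a shared subspace can be learned when no single task can \cite{tjj}. Here there is one task, and we obtain exact constants.

\paragraph{Matrix and tensor inference.}
Our formulas involve the risk of rotationally invariant matrix denoising \cite{bun,pbm,hk}. The potential below has the form found for spiked tensors in \cite{lesieur}. We bound it by the method of El Alaoui and Krzakala \cite{ak}, after a Gaussian comparison in the style of Nourdin, Peccati and Viens \cite{npv}. In Hermite coordinates our iteration is a non-backtracking, softly thresholded relative of higher-order orthogonal iteration \cite{zx}, and its first round is a tensor unfolding \cite{mr}.

\section{Main Results}

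\subsection{Model and the denoising curve}

Fix integers $3\le p\le\ell$ and constants $\nu_p>0$, $\nu_{p+1},\dots,\nu_\ell\ge0$ and $\sigma\ge0$ with $\sum_k\nu_k+\sigma^2=1$. Let $\mathcal Y_{k1},\dots,\mathcal Y_{kN_k}$ be an orthonormal basis of the degree-$k$ spherical harmonics in $r$ variables, for the uniform probability measure. Then $N_k\sim r^k/k!$.

\begin{assumption}[Isotropic random target]\label{ass:model}
The matrix $U$ is Haar distributed, and
\[
h(z)=\sum_{k=p}^{\ell}\sqrt{\nu_k/N_k}\,\sum_{j=1}^{N_k}c_{kj}\,\mathcal Y_{kj}(z/\|z\|),\qquad c_{kj}\sim\mathcal N(0,1).
\]
We observe $n$ samples $(x_i,y_i)$ from \eqref{eq:model}, with $x_i\sim\mathcal N(0,I_d)$ and $\varepsilon_i\sim\mathcal N(0,\sigma^2)$. The variables $U,c_{kj},x_i,\varepsilon_i$ are independent.
\end{assumption}

Under this prior a single pair $(x_i,y_i)$ is independent of $U$. All the information lies in the dependence between samples.

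\begin{assumption}[Scaling]\label{ass:scale}
For some fixed $\delta>0$,
\[
r^{p-1}\ge d^{1+\delta},\qquad \frac rd\to\alpha\in[0,1),\qquad
\frac{p\cdot p!\,\nu_p^2\,n^2}{d\,r^{p+1}}\to\Lambda\in(0,\infty).
\]
\end{assumption}

The risk of an estimator $\widehat C$ of $P$ is $\cR(\widehat C)=r^{-1}\E\|\widehat C-P\|_F^2$. Without data the best limiting risk is $1-\alpha$.

Our answers are expressed through a simpler problem. Let $W$ be a GOE matrix with off-diagonal variance $1/d$, independent of $P$, and observe
\begin{equation}\label{eq:channel}
Y=\sqrt\gamma\,P+W .
\end{equation}
For $\alpha>0$ its limit is $\fy=\sqrt\gamma\,\fp+\fs$. Here $\fp$ is a projection with $\tau(\fp)=\alpha$, $\fs$ is a standard semicircular element, and the two are free with respect to the trace $\tau$. Let $\rho_\gamma$ be the spectral density of $\fy$, and define
\begin{equation}\label{eq:q}
q_\alpha(\gamma)=1-\frac1{\alpha\gamma}\Big(1-\frac{4\pi^2}3\int\rho_\gamma^3\Big)\quad(\alpha>0),
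\qquad q_0(\gamma)=\Big(1-\frac1\gamma\Big)_+^2,
\end{equation}
with $q_\alpha(0)=\alpha$.

\begin{lemma}[Denoising curve]\label{lem:denoise}
Let $r/d\to\alpha\in[0,1)$.
\begin{enumerate}
\item[(a)] In \eqref{eq:channel}, $r^{-1}\E\|\E[P\mid Y]\|_F^2\to q_\alpha(\gamma)$. In particular $q_\alpha$ is nondecreasing, with values in $[\alpha,1]$.
\item[(b)] For $\alpha>0$, the conditional expectation of $\fp$ given $\fy$ is $\eta(\fy)$ for a nondecreasing $\eta\colon\R\to[0,1]$, and $\tau(\eta(\fy)^2)=\alpha q_\alpha(\gamma)$.
\item[(c)] The function $\gamma(1-q_\alpha(\gamma))$ is nondecreasing on $(0,\infty)$, with values in $(0,32]$. Hence $q_\alpha$ is continuous there.
\end{enumerate}
\end{lemma}

The formulas in (a) are known. See \cite{hk} for $\alpha=0$, and \cite{pbm} for $\alpha>0$, where optimality of a shrinkage estimator is assumed. Appendix~\ref{app:denoise} proves all three parts. The monotonicity in (c) is what will make RFM optimal.

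\subsection{The Bayes risk for the central subspace}

Define the potential
\begin{equation}\label{eq:Psi}
\Psi(\omega)=\frac12\int_0^{\Lambda\omega^{p-1}}q_\alpha(\gamma)\,d\gamma-\frac{p-1}{2p}\Lambda\omega^p,\qquad \omega\in[0,1].
\end{equation}
We have $\Psi'(\omega)=\frac{p-1}2\Lambda\omega^{p-2}(q_\alpha(\Lambda\omega^{p-1})-\omega)$ and $\alpha\le q_\alpha\le1$. So every maximizer solves
\begin{equation}\label{eq:fp}
\omega=q_\alpha(\Lambda\omega^{p-1}).
\end{equation}

\begin{theorem}[Exact Bayes risk]\label{thm:bayes}
Suppose Assumptions~\ref{ass:model} and \ref{ass:scale} hold. For all but countably many $\Lambda$, the potential $\Psi$ has a unique maximizer $\omega_*$. Whenever it does,
\[
\inf_{\widehat C}\cR(\widehat C)\longrightarrow1-\omega_*,
\]
where the infimum is over all estimators.
\end{theorem}

\begin{corollary}[Sharp threshold for $r=o(d)$]\label{cor:threshold}
Let $\alpha=0$. Let $z_p$ be the unique root in $(0,1)$ of $\frac{z^2}{2p(1-z)}+z+\log(1-z)$, and put $\Lambda_c=z_p^{2-2p}/(1-z_p)$. For $\Lambda<\Lambda_c$ the Bayes risk tends to $1$. For $\Lambda>\Lambda_c$ it tends to $1-z^2$, where $z\in(z_p,1)$ solves $z^{2-2p}/(1-z)=\Lambda$.
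\end{corollary}

For $p=3$ the risk drops from $1$ to about $0.18$ at $\Lambda_c\approx15.8$. Both results are proved in Appendix~\ref{app:bayes}.

\subsection{A Bayes-optimal recursive feature machine}\label{sec:alg}

\paragraph{Learning setup.}
For a positive definite metric $M$ we use the kernel
\begin{equation}\label{eq:kernel}
K_M(x,x')=\frac{\langle H_p(x),M^{\otimes p}H_p(x')\rangle}{N_M},\qquad N_M=\E\langle H_p(x),M^{\otimes p}H_p(x)\rangle .
\end{equation}
Up to scale, this is $(x^\top Mx')^p$ with its components of lower Hermite degree removed. Fix any ridge $\lambda>0$, and split the data into $L$ blocks $(X_a,y_a)$ of size $m=\lfloor n/L\rfloor$. Given a current estimate $C$ of $P$, put $M=C^{1/2}$.

\begin{itemize}
\item \textbf{Step 1 (KRR).} On block $a$, fit $\hat f_a(x)=K_M(x,X_a)(K_M(X_a,X_a)+\lambda I)^{-1}y_a$.
\item \textbf{Step 2 (cross AGOP).} For $a\ne b$, form
\begin{equation}\label{eq:agop}
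\widehat\Gamma_{ab}(C)=\frac{(1+\lambda)^2N_M^2}{p\,m^2}\;M^{-1}\,\E_{x\sim\mathcal N(0,I_d)}\big[\nabla\hat f_a(x)\nabla\hat f_b(x)^\top\big]\,M^{-1}.
\end{equation}
\item \textbf{Step 3 (metric update).} For $S\subseteq[L]$, start from $C^0_S=I_d$ and set
\begin{equation}\label{eq:rfm}
Y_S^t=\frac{r}{\nu_p|S|(|S|-1)}\sum_{a,b\in S,\ a\ne b}\widehat\Gamma_{ab}\big(C^t_{S\setminus\{a,b\}}\big),\qquad C_S^{t+1}=\phi_t(Y_S^t).
\end{equation}
\end{itemize}

Each shrinkage function $\phi_t$ is nondecreasing and Lipschitz, with $0<\inf\phi_t\le\sup\phi_t\le1$. The output after $t_*\le L/2$ rounds is $C^{t_*}_{[L]}$. It requires $Y_S^t$ only for $|S|=s_t:=L-2(t_*-1-t)$. The parameters $L,t_*,\phi_t$ do not depend on $d$, and \eqref{eq:agop} has the closed form \eqref{eq:closed}. So the machine performs a bounded number of KRR fits and runs in polynomial time.

The estimate $C_S^t$ depends only on the blocks in $S$. Each pair of blocks is therefore fitted in a metric learned from other blocks, and for large $L$ every round still uses almost all pairs of samples.

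For $\alpha>0$ put $\Lambda_t=\Lambda s_t(s_t-1)/L^2$ and $(u_0,v_0)=(1,1/\alpha)$, and define
\begin{equation}\label{eq:se}
\fy_t=u_t^{p-1}\fp+\sqrt{v_t^{p-1}/\Lambda_t}\;\fs,\qquad
u_{t+1}=\frac{\tau(\fp\,\phi_t(\fy_t))}\alpha,\qquad v_{t+1}=\frac{\tau(\phi_t(\fy_t)^2)}\alpha .
\end{equation}

\begin{theorem}[Exact dynamics of RFM]\label{thm:se}
Suppose Assumptions~\ref{ass:model} and \ref{ass:scale} hold with $\alpha>0$. For $0\le t<t_*$ and $|S|=s_t$, in probability,
\[
r^{-1}\tr(C_S^{t+1}P)\to u_{t+1},\qquad r^{-1}\|C_S^{t+1}\|_F^2\to v_{t+1}.
\]
In particular, $\cR(C^{t_*}_{[L]})\to1-2u_{t_*}+v_{t_*}$.
\end{theorem}

The proof, in Appendix~\ref{app:se}, shows that each $Y^t_S$ has the limiting spectrum and alignment with $P$ of a rescaled copy of \eqref{eq:channel}. Let $\wR$ denote the smallest solution of \eqref{eq:fp}.

\begin{theorem}[Bayes optimality of RFM]\label{thm:opt}
Suppose Assumptions~\ref{ass:model} and \ref{ass:scale} hold with $\alpha>0$.
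\begin{enumerate}
\item[(a)] For every $\epsilon>0$ there are $L$, $t_*$ and $(\phi_t)$, depending only on $(p,\alpha,\Lambda,\epsilon)$, such that $\lim\cR(C^{t_*}_{[L]})\le1-\wR+\epsilon$.
\item[(b)] If $1-\wR\le1/p$, then $\wR$ is the only solution of \eqref{eq:fp}, and
\[
\lim\cR(C^{t_*}_{[L]})\le\lim\ \inf_{\widehat C}\cR(\widehat C)+\epsilon .
\]
\item[(c)] The condition in (b) holds for every $\Lambda$ if $\alpha\ge1-1/p$. For every $\alpha>0$ it holds if $n\ge\nu_p^{-1}\sqrt{32/p!}\;r\,d^{p/2}$.
\end{enumerate}
\end{theorem}

The proof appears in Appendix~\ref{app:rest}.

\section{Implications for feature learning}\label{sec:fl}

The two propositions in this section are also proved in Appendix~\ref{app:rest}.

\begin{proposition}[No method predicts]\label{prop:nopred}
Under Assumption~\ref{ass:model}, every predictor $\hat f$ computed from the data and from $U$ satisfies
$\E\|\hat f-f^*\|_{L_2}^2\ge\E\|f^*\|_{L_2}^2-n/N_p$.
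\end{proposition}

Assumption~\ref{ass:scale} gives $n/N_p=O(d^{-\delta/2})$. Prediction is therefore trivial for every $\Lambda$, while the subspace risk tends to zero as $\Lambda\to\infty$. The lower bound on $r$ is essentially necessary for this separation. If $\sigma>0$, the labels carry at most $n\log(1/\sigma)$ nats about $U$, so by Fano's inequality consistent recovery needs $n\gtrsim dr$. When $r^{p-1}\lesssim d$, this already forces $n\gtrsim r^p$.

\paragraph{What iteration gains.}
By \eqref{eq:se}, the best risk after one round is $1-q_\alpha(\Lambda\alpha^{p-1})$. Lemma~\ref{lem:denoise}(c) gives $1-q_\alpha(\gamma)\sim c_\alpha/\gamma$ as $\gamma\to\infty$, for some $c_\alpha>0$. So for large $\Lambda$ one AGOP has risk $\sim c_\alpha\alpha^{1-p}/\Lambda$, and the Bayes risk is $\sim c_\alpha/\Lambda$. A single round loses the factor $(d/r)^{p-1}$, and the metric updates recover all of it.

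\paragraph{Deterministic links.}
Recovery before prediction does not depend on the prior. Let $h_p$ be the degree-$p$ Hermite component of $h$, and put $\Sigma=\E[\nabla h_p\nabla h_p^\top]$. Since $\tr\Sigma=p\|h_p\|_{L_2}^2$, the analogue for growing rank of the nondegeneracy condition in \cite{zhu} is $\lambda_{\min}(\Sigma)\gtrsim1/r$.

\begin{proposition}[One cross AGOP]\label{prop:det}
Let $x\sim\mathcal N(0,I_d)$ and $\E[y\mid x]=h(Ux)$, with deterministic $h$ and $U$ of any rank $r$. Suppose that each moment of $y$ is $O(1)$, and that $\lambda_{\min}(\Sigma)\ge\kappa/r$ for a constant $\kappa>0$. Suppose that $rd^{p+1}/n^2\to0$ and $n\le d^{p-c}$ for a constant $c>0$. Take $L=2$, and let $\widehat P$ project onto the top $r$ eigenvectors of $\widehat\Gamma_{12}(I)+\widehat\Gamma_{21}(I)$. Then $\cR(\widehat P)\to0$.
\end{proposition}

The random link satisfies these hypotheses with probability tending to one. Hence a polynomial-time method recovers the subspace before prediction is possible whenever $r\ge d^{(p+1)/(2p-1)+\epsilon}$.

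\paragraph{Limits of optimality.}
Some condition is needed in Theorem~\ref{thm:opt}(b). Lemma~\ref{lem:denoise}(a) holds along every sequence of ranks, so a diagonal argument gives $q_\alpha\to q_0$ as $\alpha\downarrow0$. Fix $\Lambda>\Lambda_c$. Then the maximizers of $\Psi$ stay away from zero as $\alpha\downarrow0$. On the other hand $\wR\to0$, because $q_0$ vanishes on $[0,1]$.

\section{Conclusion}

For generic links of growing rank, representation and prediction have different sample complexities, and the first is the geometric mean of $dr$ and $r^p$. At proportional rank, AGOP updates reach the exact Bayes risk under the condition of Theorem~\ref{thm:opt}.

The machine studied here differs from the one in \cite{zhu}. It is cross-fitted, it preconditions and shrinks the AGOP, and it uses the degree $p$ and the Gaussian input law. We make no claim about the unmodified machine. We also do not know whether a polynomial-time method can attain the Bayes risk when $r=o(d)$ or when $\wR<\omega_*$.

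\appendix

\section{Preliminaries}

\paragraph{Orthogonal polynomials.}
For a symmetric tensor $A$ and $x\sim\mathcal N(0,I_d)$, we have $\|\langle A,H_k\rangle\|_{L_2}=\|A\|_F$ and
\begin{equation}\label{eq:herm}
\nabla\langle A,H_k\rangle=\sqrt k\,AH_{k-1},\qquad \sqrt k\,H_k=x\otimes H_{k-1}-\nabla H_{k-1}.
\end{equation}
Every non-leading term of $H_k$ contains an identity matrix in place of $x\otimes x$, so
\begin{equation}\label{eq:lead}
\|H_k(x)-x^{\otimes k}/\sqrt{k!}\|_F=\tO(d^{(k-1)/2}).
\end{equation}
By hypercontractivity, polynomials of bounded degree satisfy $\|f\|_{L_k}\lesssim\|f\|_{L_2}$ for each $k$, both in Gaussian space and on the sphere \cite{beckner}.

The addition formula reads $\sum_j\mathcal Y_{kj}(z)\mathcal Y_{kj}(z')=N_k\mathsf G_k(\langle z,z'\rangle)$, where $\mathsf G_k$ is the Gegenbauer polynomial with $\mathsf G_k(1)=1$. As $r\to\infty$, the coefficients of $\sqrt{N_k}\,\mathsf G_k(t/\sqrt r)$ converge to those of $\mathrm{He}_k(t)/\sqrt{k!}$; see \cite{gmmm}. Given $P=\theta$, the target $f^*$ is a centered Gaussian field with covariance
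\[
\cK_\theta(x,x')=\sum_k\nu_k\,\mathsf G_k\Big(\frac{x^\top\theta x'}{\|\theta x\|\,\|\theta x'\|}\Big).
\]
For independent Gaussian $x,x'$, the cosine in this formula is $r^{-1/2}$ times a variable with bounded moments. So each moment of $\sqrt{N_p}\,\cK_\theta(x,x')$ is $O(1)$, and the same holds for each term of the sum.

\paragraph{Concentration.}
Let $v_i$ be independent vectors and $A_i$ independent centered matrices, with dimensions polynomial in $d$. The matrix Rosenthal inequalities \cite[Theorem A.1]{cgt}, with symmetrization and dilation for the second one, give for fixed $k\ge2$
\begin{align}
\E\Big\|\sum v_iv_i^\top\Big\|_\op&\lesssim\Big\|\sum\E v_iv_i^\top\Big\|_\op+\log d\cdot\E\max\|v_i\|^2,\label{eq:ros1}\\
\Big\|\,\Big\|\sum A_i\Big\|_\op\Big\|_{L_k}&\lesssim\log d\cdot\Big(\Big\|\sum\E A_iA_i^\top\Big\|_\op^{1/2}+\Big\|\sum\E A_i^\top A_i\Big\|_\op^{1/2}+\big\|\max\|A_i\|_\op\big\|_{L_k}\Big).\label{eq:ros2}
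\end{align}
For a standard Gaussian vector $g$, the Hanson--Wright inequality states that $|g^\top Bg-\tr B|\lesssim\sqrt s\|B\|_F+s\|B\|_\op$ with probability at least $1-2e^{-s}$. For $\epsilon\le1/2$, the operator-norm unit ball of $\R^{d\times d}$ has an $\epsilon$-net of log-cardinality $O(d^2\log(1/\epsilon))$. Any set of rank-$r$ projections contains an $\epsilon$-net of itself of log-cardinality $O(dr\log(1/\epsilon))$.

\paragraph{Free probability.}
We use three facts about $\fy=\vartheta\fp+\sqrt t\,\fs$ with $t>0$; see \cite{biane,voic,ms}.
\begin{enumerate}
\item[(F1)] The Cauchy transform $g(z)=\tau((z-\fy)^{-1})$ satisfies $g=\frac\alpha{z-\vartheta-tg}+\frac{1-\alpha}{z-tg}$. The first summand equals $\tau(\fp(z-\fy)^{-1})$.
\item[(F2)] The density $\varrho$ of $\fy$ is compactly supported and jointly continuous in $(t,y)$. Where $\varrho>0$, both $\varrho$ and $u=\operatorname{Re}g(y+i0)$ are smooth, and $\partial_t\varrho+\partial_y(\varrho u)=0$.
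\item[(F3)] The conditional expectation of $\fs$ given $\fy$ is $2\sqrt t\,u(\fy)$, and $\tau(4u(\fy)^2)=\frac{4\pi^2}3\int\varrho^3$.
\end{enumerate}

\paragraph{Spectral functions.}
Let $\phi\colon\R\to[0,1]$ be nondecreasing and Lipschitz. For symmetric $A,B$,
\begin{equation}\label{eq:lip}
\|\phi(A)-\phi(B)\|_F\lesssim\|A-B\|_F,\qquad \|\phi(A)-\phi(B)\|_F^2\lesssim\|A-B\|_* .
\end{equation}
To see this, take eigenpairs $(a_i,e_i)$ of $A$ and $(b_j,e_j')$ of $B$. Then
\[
\|\phi(A)-\phi(B)\|_F^2=\sum_{i,j}(\phi(a_i)-\phi(b_j))^2\langle e_i,e'_j\rangle^2\le\operatorname{Lip}(\phi)\tr\big[(\phi(A)-\phi(B))(A-B)\big],
\]
and both bounds follow from H\"older's inequality.

\section{Proof of Lemma~\ref{lem:denoise}}\label{app:denoise}

Let $\Theta$ be the set of rank-$r$ projections, with Haar measure $\pi$. The posterior mean $\bar P=\E[P\mid Y]$ is a positive multiple of the gradient of $Y\mapsto\log\int e^{d\sqrt\gamma\tr(\theta Y)/2}d\pi(\theta)$. This function is convex and invariant under conjugation. Its gradient therefore has the eigenvectors of $Y$, with eigenvalues in the same order \cite{lewis}. Thus $\bar P=f_Y(Y)$ for a random nondecreasing $f_Y\colon\R\to[0,1]$. The quantity $r^{-1}\E\|\bar P\|_F^2$ lies in $[r/d,1]$ and is nondecreasing in $\gamma$.

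\paragraph{Parts (a) and (b) for $\alpha>0$.}
Let $\eta(\fy)$ be the conditional expectation of $\fp$. By asymptotic freeness, for each $k$,
\[
\ntr(f_Y(Y)Y^k)=\E[\ntr(PY^k)\mid Y]\longrightarrow\int\eta(y)y^k\rho_\gamma(y)\,dy\quad\text{in }L_1 .
\]
Along a subsequence of any given subsequence, these limits hold almost surely, as does the convergence of the spectral moments of $Y$. Fix such an outcome. By Helly's theorem, $f_Y$ has monotone subsequential limits $f$. The limiting spectral measure has no atoms, so any such $f$ satisfies $\int fy^k\rho_\gamma=\int\eta y^k\rho_\gamma$ for all $k$, and $\ntr\bar P^2\to\int f^2\rho_\gamma$ along the same subsequence. Hence $f=\eta$ almost everywhere for $\rho_\gamma$. So $\eta$ can be taken nondecreasing, and $\E\,\ntr\bar P^2\to\tau(\eta(\fy)^2)$.

Finally, $\sqrt\gamma(\fp-\eta(\fy))$ equals the conditional expectation of $\fs$ minus $\fs$. By (F3),
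\[
\gamma\big(\alpha-\tau(\eta(\fy)^2)\big)=1-\frac{4\pi^2}3\int\rho_\gamma^3,
\]
which is \eqref{eq:q}.

\paragraph{Part (a) for $\alpha=0$.}
Let $g_0$ be the Cauchy transform of the semicircle law. Rotation invariance, concentration on the sphere and a net of size $9^r=e^{o(d)}$ give $\|U(z-W)^{-1}U^\top-g_0(z)I_r\|_\op=o_\PP(1)$ for $\operatorname{Im}z>0$. By the Woodbury formula,
\[
U(z-Y)^{-1}U^\top=\frac{g_0(z)}{1-\sqrt\gamma\,g_0(z)}I_r+o_\PP(1)
\]
in operator norm. The scalar on the right is the Cauchy transform of a measure $\mu$ that has a density on $[-2,2]$ and an atom of mass $c=(1-1/\gamma)_+$ at $\sqrt\gamma+1/\sqrt\gamma$.

For small $\epsilon$, let $\Pi_1,\Pi_2,\Pi_3$ be the spectral projections of $Y$ onto $(-\infty,2-\epsilon)$, $[2-\epsilon,2+\epsilon]$ and $(2+\epsilon,\infty)$. With probability tending to one, a positive fraction of the eigenvalues exceed $2-\epsilon$. Since $\tr\bar P=r$ and $f_Y$ is monotone, this gives $\|\Pi_1\bar P\|_\op=O(r/d)$. Hence $\E\|\Pi_1\bar P\|_F^2=o(r)$. Next,
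\[
\E\|\Pi_2\bar P\|_F^2\le\E\tr(\Pi_2P)=r\mu([2-\epsilon,2+\epsilon])+o(r),\qquad
\E\|\Pi_3\bar P\|_F^2\le\E\|\Pi_3P\Pi_3\|_F^2=rc^2+o(r).
\]
Letting $\epsilon\to0$ gives the upper bound $c^2$. By interlacing, $\Pi_3$ has rank at most $r$ with probability tending to one. In that case $\|\bar P\|_F^2\ge(\tr\Pi_3\bar P)^2/r=r(c^2+o_\PP(1))$, which is the matching lower bound.

\paragraph{Part (c).}
For $\alpha=0$ this is immediate, so let $\alpha>0$. Put $t=1/\gamma$, let $\varrho$ be the density of $\fp+\sqrt t\,\fs$, and set $J(t)=\int\varrho^3$. Then $\int\rho_\gamma^3=tJ(t)$, and we must show that $tJ(t)$ is nondecreasing in $t$.

By (F3), the function $y-2tu(y)$ represents the conditional expectation of $\fp$. Part (b) then gives $\partial_yu\le1/(2t)$ wherever $\varrho>0$. For $F(s)=(s-\epsilon)_+^3$, fact (F2) and integration by parts give
\[
\frac d{dt}\int F(\varrho)=-\int\big(\varrho F'(\varrho)-F(\varrho)\big)\partial_yu\ \ge\ -\frac1{2t}\int\big(\varrho F'(\varrho)-F(\varrho)\big).
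\]
Integrate in $t$ and let $\epsilon\to0$. This yields $J(t_2)-J(t_1)\ge-\int_{t_1}^{t_2}J(t)\,dt/t$ for $t_1<t_2$. Since $J$ is continuous, $tJ(t)$ is nondecreasing.

We have $q_\alpha<1$, because otherwise $\fp$ would be a function of $\fy$ and would commute with $\fs$. For the upper bound, let $\widehat P$ maximize $\tr(\theta Y)$ over $\Theta$. Then
\[
\tfrac{\sqrt\gamma}2\|\widehat P-P\|_F^2\le\tr(W(\widehat P-P))\le\sqrt{2r}\,\|W\|_\op\|\widehat P-P\|_F.
\]
Since $\E\|W\|_\op^2\to4$, we get $1-q_\alpha(\gamma)\le32/\gamma$. \qed

\section{Proof of Theorem~\ref{thm:bayes} and Corollary~\ref{cor:threshold}}\label{app:bayes}

Put $D=dr/2$, $N=N_p$ and $\xi(\omega)=\Lambda\omega^p/p$. For $\theta,\theta'\in\Theta$ let $Q(\theta,\theta')=\tr(\theta\theta')/r\in[0,1]$. Assumption~\ref{ass:scale} gives
\begin{equation}\label{eq:window}
n/D\gtrsim d^{\delta/2},\qquad n/N\lesssim d^{-\delta/2},\qquad \frac{\nu_p^2n^2}{2N}\sim\frac{\Lambda D}p .
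\end{equation}
Given the inputs $X$ and $P=\theta$, the label vector has law $\mathcal N(0,I_n+E_\theta)$. Here $E_\theta$ has zero diagonal and off-diagonal entries $\cK_\theta(x_i,x_j)$.

\paragraph{Proof outline.}
Step 1 describes the matrices $E_\theta$ on a set of almost full prior mass. Step 2 replaces the log-likelihood by a Gaussian process. Step 3 solves the Gaussian model, and Step 4 concludes.

\paragraph{Step 1: the covariance matrices.}
Let $\delta'=\delta/10$ and define the $X$-dependent set
\[
\cG=\big\{\theta\in\Theta:\ \min_i\|\theta x_i\|\ge1,\ \ \max_{i,j}|(E_\theta)_{ij}|\le d^{\delta'}N^{-1/2},\ \ \|E_\theta\|_\op\le d^{-\delta'}\big\}.
\]

\begin{lemma}\label{lem:good}
We have $\PP(P\in\cG)\to1$, and
$\sup_{\theta,\theta'\in\cG}\big|\tfrac12\tr(E_\theta E_{\theta'})-D\xi(Q(\theta,\theta'))\big|=o_\PP(D)$.
\end{lemma}

\begin{proof}
The first two conditions hold for $P$ with probability tending to one, by chi-square tails and the moment bounds on $\cK_P$.

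For the third, fix $k$ and let $\Phi$ be the $n\times N_k$ matrix with entries $\mathcal Y_{kj}(Ux_i/\|Ux_i\|)$. Its rows are independent and isotropic, with squared norm $N_k$. By \eqref{eq:ros1}, $\E\|\Phi\|_\op^2\lesssim N_k\log d$. The off-diagonal part of $\Phi\Phi^\top/N_k$ is four times the average of its $I\times I^c$ blocks over all $I\subseteq[n]$. Condition on the points in $I^c$. The rows of the block are then independent, and their second moment matrix has norm at most $\|\Phi_{I^c}\|_\op^2/N_k^2$. Their squared norms are $\tO(n/N)$. Applying \eqref{eq:ros1} again and summing over $k$ gives $\E\|E_P\|_\op^2\lesssim d^\epsilon n/N$ for every $\epsilon>0$. By \eqref{eq:window}, $P\in\cG$ with probability tending to one.

For the second claim, take any sequence of pairs with $Q(\theta,\theta')\to\omega$. Given $x$, the vector $r^{-1/2}(x^\top\theta x',x^\top\theta'x')$ is Gaussian. Its variances tend to $1$ and its covariance tends to $\omega$, in probability. The norms in the definition of $\cK$ are $\sqrt r(1+o_\PP(1))$. The Hermite limit of $\mathsf G_p$ and uniform integrability now give
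\[
N\,\E[\cK_\theta(x,x')\cK_{\theta'}(x,x')]=\nu_p^2Q(\theta,\theta')^p+o(1)\quad\text{uniformly in }\theta,\theta'.
\]
Modify $\sqrt N\cK_\theta$ by replacing each norm in its denominator by the maximum of that norm and $1$, and then clipping the value at $\pm d^{\delta'}$. This changes the last expectation by $o(1)$, and it does not change $E_\theta$ for $\theta\in\cG$.

Hoeffding's inequality for U-statistics applies to the product of two modified kernels. It bounds the probability of a deviation $\epsilon$ by $2\exp(-c\epsilon^2nd^{-4\delta'})$, and $nd^{-4\delta'}\gg D\log d$. On the event $\max_i\|x_i\|\le d$, the modified kernels are $d^{O(1)}$-Lipschitz in $\theta$. A union bound over a net of pairs of log-cardinality $O(D\log d)$ completes the proof.
\end{proof}

\paragraph{Step 2: Gaussian comparison.}
For a polynomial $\chi$ with nonnegative coefficients, let $Z_\chi$ be a centered Gaussian process on $\Theta$ with covariance $D\chi(Q)$, independent of everything else. Set
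\[
\cH_\chi(\theta)=Z_\chi(\theta)+D\chi(Q(\theta,P))-\tfrac D2\chi(1),\qquad F_\chi(A)=\log\int_Ae^{\cH_\chi}d\pi .
\]
The function $\cH_\chi$ is the log-likelihood for observing tensor powers of $P$ in Gaussian noise. The choice $\chi(\omega)=\gamma\omega$ gives \eqref{eq:channel}. In the regression model, the log-likelihood of $\theta\in\cG$ relative to $\mathcal N(0,I_n)$ is
\[
\cH(\theta)=\tfrac12y^\top E_\theta(I+E_\theta)^{-1}y-\tfrac12\log\det(I+E_\theta).
\]
Put $F(A)=\log\int_Ae^{\cH}d\pi$. We claim that
\begin{equation}\label{eq:univ}
F(A)=F_\xi(A)+o_\PP(D)
\end{equation}
for every set $A\subseteq\cG$ of positive measure that is determined by $(X,P)$.

Condition on $(X,P)$. We may assume that $P\in\cG$, that $\max_i\|x_i\|\le d$, and that the supremum in Lemma~\ref{lem:good} is $o(D)$. In particular $\|E_\theta\|_F^2=O(D)$ on $\cG$. Write $y=Rg$, where $R=(I+E_P)^{1/2}$ and $g\sim\mathcal N(0,I_n)$. With $B_\theta=RE_\theta(I+E_\theta)^{-1}R$, we have $\cH=Z+\mu$, where
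\[
Z(\theta)=\tfrac12(g^\top B_\theta g-\tr B_\theta),\qquad \mu(\theta)=\tfrac12\tr B_\theta-\tfrac12\log\det(I+E_\theta).
\]
Uniformly on $\cG$ we have $\|B_\theta\|_\op\lesssim d^{-\delta'}$ and $\|B_\theta-E_\theta\|_F=o(\sqrt D)$. Since $\frac s{1+s}-\log(1+s)=-s^2/2+O(|s|^3)$, also
\[
\mu(\theta)=\tfrac12\tr(E_PE_\theta)-\tfrac14\tr E_\theta^2+o(D)=D\xi(Q(\theta,P))-\tfrac D2\xi(1)+o(D).
\]

Gaussian integration by parts gives $\E[Z(\theta)\varphi(g)]=\frac12\E\langle B_\theta g,\nabla\varphi(g)\rangle$. Using this for $Z$, and the usual formula for $Z_\xi$, we obtain
\begin{equation}\label{eq:interp}
\frac d{dt}\,\E\log\int_Ae^{\sqrt tZ+\sqrt{1-t}Z_\xi+\mu}d\pi=\frac12\E\big\langle\Delta(\theta,\theta)-\Delta(\theta,\theta')\big\rangle_t .
\end{equation}
The bracket averages over independent draws $\theta,\theta'$ from the normalized integrand, and
\[
\Delta(\theta,\theta')=\tfrac12g^\top B_\theta B_{\theta'}g-D\xi(Q(\theta,\theta')).
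\]
The mean of $\Delta(\theta,\theta')$ is $o(D)$ uniformly. The map $\theta\mapsto B_\theta$ is $d^{O(1)}$-Lipschitz on $\cG$. So Hanson--Wright on a net of $\cG\times\cG$ gives
\[
\E\sup_{\cG\times\cG}|\Delta|\lesssim o(D)+\sqrt{D\log d}\cdot d^{-\delta'}\sqrt D+D\log d\cdot d^{-2\delta'}=o(D).
\]
Hence the conditional means of $F(A)$ and $F_\xi(A)$ differ by $o(D)$. By the Gaussian Poincar\'e inequality, their conditional variances are at most $\E\sup_\cG\|B_\theta g\|^2=O(D)$ and $D\xi(1)$. This proves \eqref{eq:univ}.

\paragraph{Step 3: the Gaussian model.}
We follow \cite{ak}. Fix $\omega\in[0,1]$, and put $\gamma=\xi'(\omega)$, $b=\omega\xi'(\omega)-\xi(\omega)$ and $\chi_0(s)=\gamma s$. For $s\in[0,1]$, convexity and Taylor's theorem give
\begin{equation}\label{eq:convex}
-b\le\xi(s)-\gamma s\le-b+p\Lambda(s-\omega)^2 .
\end{equation}
Under the posterior, the pairs $(\theta,P)$ and $(\theta,\theta')$ have the same law. So along a linear path $\chi_t$, Gaussian integration by parts gives
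\begin{equation}\label{eq:nishi}
\frac d{dt}\E F_{\chi_t}(\Theta)=\frac D2\,\E\big\langle\dot\chi_t(Q(\theta,\theta'))\big\rangle_t .
\end{equation}
For the path $t\chi_0$, this and Lemma~\ref{lem:denoise}(a) show that $D^{-1}\E F_{\chi_0}(\Theta)\to\frac12\int_0^\gamma q_\alpha=\Psi(\omega)+b/2$. For the path $t\xi+(1-t)\chi_0$, \eqref{eq:nishi} and \eqref{eq:convex} then give
\begin{equation}\label{eq:lower}
\E F_\xi(\Theta)\ge D(\Psi(\omega)+o(1)).
\end{equation}

Now let $A_\omega=\{\theta:|Q(\theta,P)-\omega|\le\epsilon\}$. Interpolate between $Z_\xi$ and $Z_{\chi_0}$ as in \eqref{eq:interp}, where now $\Delta=D(\xi(Q)-\gamma Q)$. The left inequality in \eqref{eq:convex} gives
\[
\E F_\xi(A_\omega)\le\E\log\int_{A_\omega}e^{Z_{\chi_0}(\theta)+D\xi(Q(\theta,P))-D\gamma/2}d\pi(\theta)+\frac{Db}2 .
\]
Apply the right inequality in \eqref{eq:convex} to the exponent, and enlarge $A_\omega$ to $\Theta$. We obtain
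\begin{equation}\label{eq:upper}
\E F_\xi(A_\omega)\le D(\Psi(\omega)+p\Lambda\epsilon^2+o(1)).
\end{equation}
By rotation invariance, these means do not change when we condition on $P$. The conditional variances are $O(D)$. So \eqref{eq:lower} and \eqref{eq:upper} also hold without the expectations, with $o_\PP(1)$ in place of $o(1)$.

\paragraph{Step 4: conclusion.}
In both models the expected posterior mass of $\cG^c$ is $\PP(P\notin\cG)\to0$. Therefore $F_\xi(\cG)=F_\xi(\Theta)+o_\PP(1)$. By \eqref{eq:univ}, \eqref{eq:lower} and \eqref{eq:upper}, the regression posterior gives $A_\omega\cap\cG$ mass at most
\[
e^{F(A_\omega\cap\cG)-F(\cG)}\le\exp\big(D(\Psi(\omega)-\max\Psi+p\Lambda\epsilon^2+o_\PP(1))\big).
\]
Suppose that $\omega_*$ is the unique maximizer. Outside any neighborhood of $\omega_*$, the values of $Q(\theta,P)$ are covered by finitely many such sets, with $\epsilon$ so small that each exponent is negative. Thus $Q(\theta,P)\to\omega_*$ in probability for a posterior draw $\theta$. The Bayes risk equals $1-\E Q(\theta,P)$, so it tends to $1-\omega_*$.

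It remains to prove generic uniqueness. Since $\Psi'<0$ for $\omega>1$, we may maximize over all $\gamma=\Lambda\omega^{p-1}\ge0$. With $s=\Lambda^{-1/(p-1)}$,
\[
\max\Psi=\max_{\gamma\ge0}\Big\{\frac12\int_0^\gamma q_\alpha-\frac{p-1}{2p}\,s\,\gamma^{p/(p-1)}\Big\}.
\]
This is convex in $s$, and distinct maximizers give distinct subgradients. That can happen for only countably many $s$. \qed

\paragraph{Proof of Corollary~\ref{cor:threshold}.}
We have $\Psi(0)=0$. The nonzero solutions of \eqref{eq:fp} are $\omega=z^2$, where $z\in(0,1)$ solves $z^{2-2p}/(1-z)=\Lambda$; the corresponding $\gamma$ is $1/(1-z)$. At such a point,
\[
\Psi(z^2)=\frac{z^2}{2p(1-z)}+z+\log(1-z).
\]
The right side vanishes at $0$ and tends to $+\infty$ at $1$. Its derivative has the sign of $z-z_0$, where $z_0=\frac{2p-2}{2p-1}$. So it has a unique root $z_p\in(z_0,1)$, and it is negative before $z_p$ and positive after. The function $z^{2-2p}/(1-z)$ increases to $\infty$ on $(z_0,1)$. Hence there is no solution $z\ge z_p$ if $\Lambda<\Lambda_c$, and exactly one if $\Lambda>\Lambda_c$. In both cases the maximizer of $\Psi$ is unique, and Theorem~\ref{thm:bayes} applies. \qed

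\section{Kernel ridge regression in Hermite coordinates}\label{app:krr}

In this section the samples are independent copies of a pair $(x,y)$, where $x\sim\mathcal N(0,I_d)$ and each moment of $y$ is $O(1)$. The block size satisfies $d^2\le m\le d^{p-c}$. We write $i\in a$ if sample $i$ lies in block $a$. Define
\[
T=\E[yH_p(x)],\qquad \zeta_i=y_iH_p(x_i)-T,\qquad \Xi_a=\frac1m\sum_{i\in a}\zeta_i .
\]
Bessel's inequality gives $\|T\|_F=O(1)$. Let $\beta=(K_M(X_a,X_a)+\lambda I)^{-1}y_a$ and $\widehat T_a=\frac{1+\lambda}m\sum_{i\in a}\beta_iH_p(x_i)$. Then $\hat f_a=\frac m{(1+\lambda)N_M}\langle M^{\otimes p}\widehat T_a,H_p\rangle$, and \eqref{eq:herm} gives
\begin{equation}\label{eq:closed}
\widehat\Gamma_{ab}(C)=\widehat T_a\,C\pw\,\widehat T_b^\top .
\end{equation}

\begin{lemma}[Moment bounds]\label{lem:mom}
Let $\mathcal L$ be a deterministic linear map and $K$ a deterministic matrix, with dimensions polynomial in $d$. Let $a\neq b$.
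\begin{enumerate}
\item[(a)] Each $L_k$ norm of $\|\mathcal L\zeta_i\|$ and of $\sqrt m\|\mathcal L\Xi_a\|$ is $O(\|\mathcal L\|_F)$. Hence each $L_k$ norm of $\|\Xi_aK\Xi_b^\top\|_F$ is $O(\frac dm\|K\|_F)$.
\item[(b)] For $j=1,2$, we have $\|\Xi_a^{[j]}K\|_\op=\tO(m^{-1/2}(\|K\|_F+d^{j/2}\|K\|_\op))$. Hence $\|\Xi_aK\Xi_b^\top\|_\op=\tO(\frac{\sqrt d}m(\|K\|_F+\sqrt d\|K\|_\op))$.
\end{enumerate}
\end{lemma}

\begin{proof}
H\"older's inequality and hypercontractivity give $\|\langle v,\zeta_i\rangle\|_{L_k}\lesssim\|v\|_F$. By the Marcinkiewicz--Zygmund inequality, the same holds for $\sqrt m\,\Xi_a$. Summing squares over the coordinates of $\mathcal L$ gives the first claim of (a). The map $\zeta\mapsto\zeta K$ has Frobenius norm $\sqrt d\|K\|_F$, so two conditional applications give the second claim.

For (b), apply \eqref{eq:ros2} with $A_i=\zeta_i^{[j]}K/m$. By (a), the two variance terms are $O(\|K\|_F/\sqrt m)$ and $O(d^{j/2}\|K\|_\op/\sqrt m)$. The maximum is $\tO(d^{j/2}\|K\|_F/m)$, which is absorbed because $m\ge d^2$. For the last claim, note that $K\Xi_b^\top$ has rank at most $d$ and apply the case $j=1$ twice.
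\end{proof}

\begin{lemma}[Linearization of KRR]\label{lem:krr}
Fix $c'>0$. Uniformly over deterministic $c'I\preceq M\preceq I$, the tensor $Z_a=\widehat T_a-T-\Xi_a$ satisfies $\|\E Z_a\|_F=o(1)$ and $\|\operatorname{Cov}(Z_a)\|_\op=o(1/m)$.
\end{lemma}

\begin{proof}
Drop the block index, and let $K$ be the kernel matrix. Then
\[
Z=\frac1m\sum_ie_iH_p(x_i),\qquad e=(1+\lambda)\beta-y=(K+\lambda I)^{-1}(I-K)y.
\]
By \eqref{eq:lead}, $N_MK_{ii}=(\tr M)^p/p!+\tO(d^{p-1/2})$. Thus $N_M\asymp d^p$ and $K_{ii}=1+\tO(d^{-1/2})$. Condition on the samples other than $i$ and use Lemma~\ref{lem:mom}(a). This gives
\[
\sum_{j\ne i}K_{ij}y_j=\tO\big(d^{-p}(m+\sqrt{md^p})\big)=\tO\big(\sqrt{m/d^p}\big).
\]
We have $\|e\|\le\lambda^{-1}\|(I-K)y\|$, and the $e_i$ are exchangeable. Hence $\E e_i^2\lesssim d^{-c_1}$ for some $c_1>0$, and $\E\beta_i^2=O(1)$. For a unit tensor $v$, Cauchy--Schwarz gives $|\E\langle v,Z\rangle|=|\E[e_1\langle v,H_p(x_1)\rangle]|=o(1)$.

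For the variance, define $Z^{-i}$ in the same way from the fit without sample $i$, keeping the factor $1/m$. The normal equations give $\beta_{-i}-\beta^{-i}=-\beta_i(K_{-i}+\lambda I)^{-1}(K_{ji})_{j\ne i}$, where $\beta^{-i}$ and $K_{-i}$ belong to that fit. Therefore
\[
m\langle v,Z-Z^{-i}\rangle=e_i\langle v,H_p(x_i)\rangle-(1+\lambda)\beta_i\,\varphi(x_i),
\]
where $\varphi$ is the KRR fit to the labels $\langle v,H_p(x_j)\rangle$, $j\ne i$.

The squared RKHS norm of $\varphi$ is at most $\lambda^{-1}\sum_j\langle v,H_p(x_j)\rangle^2=\tO(m)$. Since $M\preceq I$, its squared $L_2$ norm is at most $N_M^{-1}$ times this. Also $\varphi$ is a degree-$p$ polynomial independent of $x_i$, so $\varphi(x_i)=\tO(\sqrt{m/d^p})$. Truncate $\langle v,H_p(x_i)\rangle$ and $\varphi(x_i)$ at $d^\epsilon$ times their scales. The discarded events have superpolynomially small probability, and $e_i,\beta_i$ have polynomially bounded moments. So the last display has second moment $o(1)$. The Efron--Stein inequality now gives $\operatorname{Var}\langle v,Z\rangle=o(1/m)$.
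\end{proof}

We will combine this with an elementary bound. Let $A_1,A_2$ be independent $d\times d^{p-1}$ matrices, with means $\mu_j$ and covariance operators of norm at most $\kappa_j/m$. If $\|K\|_\op\le1$, an expansion into three orthogonal terms gives
\begin{equation}\label{eq:second}
\E\|A_1KA_2^\top-\mu_1K\mu_2^\top\|_F^2\le\frac{\kappa_1\kappa_2d^{p+1}}{m^2}+\frac dm\big(\kappa_1\|\mu_2\|_F^2+\kappa_2\|\mu_1\|_F^2\big).
\end{equation}

\section{Proof of Theorem~\ref{thm:se}}\label{app:se}

Here $r\asymp d$ and $m\asymp d^{p/2+1}$, so that $d^{5/2}\lesssim m\lesssim d^{p-1/2}$.

\paragraph{Proof outline.}
Step 1 lists the properties of the link that we use. Step 2 replaces KRR by its linearization. Step 3 splits $Y_S^t$ into signal and noise, and Step 4 finds the size of the noise. Step 5 measures the effect of one sample. Its direct effect is essentially of rank two, while its effect through the earlier metrics is much smaller in operator norm. Step 6 uses this to derive the equation in (F1).

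\paragraph{Step 1: the link.}
In the next lemma, $T$ and all expectations are conditional on $(U,h)$.

\begin{lemma}\label{lem:link}
With probability tending to one over $(U,h)$, the following hold.
\begin{enumerate}
\item[(L1)] Each moment of $y$ is $O(1)$, $\E y^2=1+o(1)$, and $\|\E[(y^2-1)H_{p-1}H_{p-1}^\top]\|_\op=o(1)$, where $H_{p-1}$ is read as a vector.
\item[(L2)] $\|T\|_\op\lesssim d^{-1/2}$.
\item[(L3)] $\sup_{0\preceq C\preceq I}\big\|TC\pw T^\top-\frac{\nu_p}r\big(\frac{\tr CP}r\big)^{p-1}P\big\|_*=o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first two parts of (L1) follow from the law of large numbers for the $c_{kj}$ and hypercontractivity on the sphere. Over $h$, the field $f^*(x)^2+\sigma^2-1$ is centered, with covariance $2\cK_P^2$. So the expected squared Frobenius norm of the matrix in (L1) is
\[
2\E\big[\cK_P(x,x')^2\langle H_{p-1}(x),H_{p-1}(x')\rangle^2\big]\lesssim d^{p-1}/N_p\to0 .
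\]

The homogeneous harmonic polynomials of degree $p$ are exactly the functions $\langle A,H_p\rangle$ with $A$ symmetric and traceless. The rest of the $p$th Hermite space involves only spherical harmonics of lower degree. It follows that, given $U$,
\begin{equation}\label{eq:Tlaw}
T\sim\mathcal N\big(0,\,c_r^2\nu_pN_p^{-1}\Pi\big),\qquad c_r=\frac{\E\|z\|^p}{(\E\|z\|^{2p})^{1/2}}\to1 .
\end{equation}
Here $z\sim\mathcal N(0,I_r)$, and $\Pi$ projects onto the traceless symmetric tensors over $\mathrm{row}(U)$. By Anderson's inequality, $\|T\|_\op$ is stochastically dominated by the norm of a $d\times d^{p-1}$ matrix with independent $\mathcal N(0,1/N_p)$ entries. This gives (L2).

For (L3), test against $A$ with $\|A\|_\op\le1$ and put $\mathcal A=A\otimes C\pw$. The projection $\Pi$ differs in rank $O(r^{p-2})$ from the projection onto all symmetric tensors over $\mathrm{row}(U)$. Write the latter as an average over permutations. Each permutation other than the identity contributes $O(r^{p-1})$ to the trace against $\mathcal A$. Hence
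\[
\tr(\Pi\mathcal A)=\tr(AP)(\tr CP)^{p-1}/p!+O(r^{p-1}).
\]
By Hanson--Wright, $\langle T,\mathcal AT\rangle$ deviates from its mean by $\epsilon\in(0,1)$ with probability at most $2e^{-c\epsilon^2N_p}$. It is $O(\|T\|_F^2)$-Lipschitz in $(A,C)$ for the operator norm. Since $N_p\gg d^2$, a union bound over $\epsilon$-nets proves (L3).
\end{proof}

From now on we condition on such a pair $(U,h)$, so that the samples are independent. Bounds stated for deterministic matrices will be applied conditionally, to matrices that are independent of the blocks involved.

\paragraph{Step 2: linearization.}
Put $\Gamma_{ab}(C)=(T+\Xi_a)C\pw(T+\Xi_b)^\top$. Take deterministic $0\preceq C,C'\preceq I$, and set $\Delta=\|C-C'\|_F$ and $K=C\pw-(C')\pw$. Telescoping, together with the symmetry of $T$ and (L2), gives
\[
\|K\|_\op\lesssim\Delta,\qquad \|K\|_F\lesssim d^{(p-2)/2}\Delta,\qquad \|KT^\top\|_F\lesssim\|(C-C')T\|_F\lesssim\Delta/\sqrt d .
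\]
So Lemma~\ref{lem:mom}, (L2) and $p\ge3$ yield
\begin{equation}\label{eq:stable}
r\,\big\|\,\|\Gamma_{ab}(C)-\Gamma_{ab}(C')\|_F\big\|_{L_k}\lesssim\Delta,\qquad r\|\Xi_aK\Xi_b^\top\|_\op=\tO(\Delta/\sqrt d).
\end{equation}
Next, write $\widehat\Gamma_{ab}(C)-\Gamma_{ab}(C)=Z_aC\pw\widehat T_b^\top+(T+\Xi_a)C\pw Z_b^\top$. If $C\succeq c'I$, then Lemma~\ref{lem:krr} and \eqref{eq:second} give
\begin{equation}\label{eq:krrerr}
\E\|\widehat\Gamma_{ab}(C)-\Gamma_{ab}(C)\|_*\le o(1)+\sqrt d\,\big(o(d^{(p+1)/2}/m)+O(\sqrt{d/m})\big)=o(1).
\end{equation}

Let $\widetilde Y_S^t,\widetilde C_S^t$ be defined by \eqref{eq:rfm} with $\Gamma_{ab}$ in place of $\widehat\Gamma_{ab}$. We claim that $\E\|C_S^t-\widetilde C_S^t\|_F^2=o(d)$. This is trivial for $t=0$. If it holds at round $t$, then \eqref{eq:stable} and \eqref{eq:krrerr} give $\E\|Y_S^t-\widetilde Y_S^t\|_*=o(d)$, and \eqref{eq:lip} gives the claim at round $t+1$. It therefore suffices to prove the theorem for $\widetilde C$.

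\paragraph{Step 3: signal and noise.}
We use induction on $t$. Assume that $r^{-1}\tr(\widetilde C^t_{S'}P)\to u_t$ and $r^{-1}\|\widetilde C^t_{S'}\|_F^2\to v_t$ in probability whenever $|S'|=s_t-2$. This is clear for $t=0$. Fix $S$ with $|S|=s=s_t$, and put
\[
\vartheta=u_t^{p-1},\qquad \varsigma^2=v_t^{p-1}/\Lambda_t,\qquad c_0=\frac r{\nu_ps(s-1)}\asymp d,\qquad \cC_{ab}=(\widetilde C^t_{S\setminus\{a,b\}})\pw .
\]
With all block indices ranging over $S$, define
\[
B_a=c_0\sum_{b\ne a}\Xi_b\,\cC_{ab},\qquad W=c_0\sum_{a\ne b}\Xi_a\cC_{ab}\Xi_b^\top=\sum_a\Xi_aB_a^\top .
\]
The matrix $W$ is symmetric, and $B_a$ is independent of block $a$. Lemma~\ref{lem:mom}(a) gives $c_0\E\|\Xi_a\cC_{ab}T^\top\|_*\lesssim d^2/\sqrt m=o(d)$. With (L3), this shows that
\begin{equation}\label{eq:split}
\|\widetilde Y_S^t-\vartheta P-W\|_*=o_\PP(d).
\end{equation}
Multiplication by $\cC_{ab}$ does not increase the norm of any flattening. So Lemma~\ref{lem:mom} also gives
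\begin{equation}\label{eq:Bsize}
\|B_a\|_F=\tO(\sqrt m),\qquad \|B_a^{[2]}\|_\op=\tO\big(d\cdot d^{(p-1)/2}/\sqrt m\big)=\tO(\sqrt{m/d}).
\end{equation}

\paragraph{Step 4: the noise level.}
We show that
\begin{equation}\label{eq:BB}
\E\Big\|B_aB_a^\top-\frac{p\,\varsigma^2m}{s\,d}I\Big\|_*=o(m).
\end{equation}
This follows from two estimates. The first is uniform over deterministic $0\preceq C\preceq I$, and in the second $b\ne b'$:
\begin{equation}\label{eq:gram}
\E\Big\|\Xi_bC\pw\Xi_b^\top-\frac{(\tr C)^{p-1}}{p!\,m}I\Big\|_*=o\Big(\frac{d^p}m\Big),\qquad
\E\sup_{\|A\|_\op\le1}\|\Xi_bA\pw\Xi_{b'}^\top\|_*=o\Big(\frac{d^p}m\Big).
\end{equation}
Indeed, $c_0^2d^p/m\asymp m$. The second estimate removes the cross terms of $B_aB_a^\top$. The first, with $C=(\widetilde C^t_{S\setminus\{a,b\}})^2$, and the induction hypothesis show that the other $s-1$ terms contribute $c_0^2(s-1)(rv_t)^{p-1}/(p!\,m)$ times $I$. By Assumption~\ref{ass:scale}, this constant is asymptotic to $p\varsigma^2m/(sd)$.

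For the first estimate, expand $\Xi_b$ over its samples. By Lemma~\ref{lem:mom}(a), the sum over pairs of distinct samples has expected squared Frobenius norm $O(d^{p+1}/m^2)$. Its expected nuclear norm is thus $O(d^{p/2+1}/m)=o(d^p/m)$. For the remaining terms, \eqref{eq:lead} and $x^\top Cx=\tr C+\tO(\sqrt d)$ give
\[
\Big\|\zeta_iC\pw\zeta_i^\top-\frac{(\tr C)^{p-1}}{p!}\,y_i^2x_ix_i^\top\Big\|_*=\tO(d^{p-1/2}).
\]
The average of $y_i^2x_ix_i^\top$ over the block differs from its mean by $O(d/\sqrt m)$ in expected Frobenius norm. Bessel's inequality gives $\|\E[y^2(xx^\top-I)]\|_F=O(1)$. By (L1), the average is therefore $I$ up to $o(d)$ in expected nuclear norm. This proves the first estimate.

The supremum in the second estimate is at most that of $\langle\Xi_b,(A_1\otimes\dots\otimes A_p)\Xi_{b'}\rangle$ over $\|A_j\|_\op\le1$. By multilinearity, this is at most twice the maximum over $\frac1{2p}$-nets, which involve $e^{O(d^2)}$ tuples. Let $\Phi$ have rows $\zeta_i$, $i\in b$. By \eqref{eq:ros1}, $\E\|\Phi\|_\op^2\lesssim d^{p+\epsilon}$. Condition on block $b'$, symmetrize, and use the maximal inequality for Rademacher sums. The expected maximum is at most a constant times
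\[
\frac dm\,\E\|\Phi\|_\op\,\E\|\Xi_{b'}\|_F\lesssim\frac{d^{p}}m\cdot\frac{d^{1+\epsilon}}{\sqrt m}=o\Big(\frac{d^p}m\Big).
\]

\paragraph{Step 5: removing one sample.}
The linearized iteration is a function of the tensors $\zeta_j$. A superscript $(i)$ means that $\zeta_i$ is replaced by zero in all rounds. Let $i\in a$. We first claim that
\begin{equation}\label{eq:loo}
\|\widetilde C^{t'}_{S'}-\widetilde C^{t',(i)}_{S'}\|_F=\tO(\sqrt{d/m})
\end{equation}
for every round $t'$ and every set $S'$ that occurs. Use induction on $t'$. If a pair contains $a$, its metric does not depend on sample $i$. Its term in $\widetilde Y$ then changes by a constant multiple of $\frac rm\zeta_iC\pw(T+\Xi_b)^\top$, or by the transpose. This has Frobenius norm $\tO(\frac dm\sqrt d\sqrt{d^p/m})=\tO(\sqrt{d/m})$. If a pair avoids $a$, only its metric changes, and \eqref{eq:stable} applies. The first bound in \eqref{eq:lip} completes the induction.

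For $i\in a\in S$ we can now write $W-W^{(i)}=V_i+R_i$, where
\[
V_i=\frac1m(\zeta_iB_a^\top+B_a\zeta_i^\top),\qquad
R_i=c_0\sum_{b\ne b',\ b,b'\ne a}\Xi_b(\cC_{bb'}-\cC_{bb'}^{(i)})\Xi_{b'}^\top .
\]
Note that $\sum_iV_i=2W$, and that $V_i$ has mean zero given the other samples. By \eqref{eq:loo} and the second bound in \eqref{eq:stable},
\begin{equation}\label{eq:R}
\|R_i\|_\op=\tO(m^{-1/2}).
\end{equation}
Write $(x,y)=(x_i,y_i)$ and $w=B_aH_{p-1}(x)$. By \eqref{eq:Bsize}, each of $\|w\|$, $\|\nabla w\|_F$ and $\|TB_a^\top\|_F$ is $\tO(\sqrt m)$. So the recursion in \eqref{eq:herm} gives
\begin{equation}\label{eq:V}
\Big\|V_i-\frac y{m\sqrt p}(xw^\top+wx^\top)\Big\|_F=\tO(m^{-1/2}),\qquad \|V_i\|_*=\tO(\sqrt{d/m}).
\end{equation}

Let $F$ be a complex matrix of bounded operator norm that depends only on the other samples, and let $\E_i$ average over sample $i$. Then
\begin{equation}\label{eq:forms}
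x^\top Fx=\tr F+\tO(\sqrt d),\qquad x^\top Fw=\tO(\sqrt m),\qquad
\E\Big|\E_i[y^2w^\top Fw]-\frac{p\varsigma^2m}{s}\,\ntr F\Big|=o(m).
\end{equation}
The first bound is Hanson--Wright, and the third follows from (L1) and \eqref{eq:BB}. For the second, \eqref{eq:herm} gives $x^\top Fw=\sqrt p\,\langle FB_a,H_p(x)\rangle+\operatorname{div}(Fw)$. The conditional $L_2$ norms of these two polynomials are $O(\|B_a\|_F)$ and $O(\|F\|_F\|B_a^{[2]}\|_\op)$. Both are $\tO(\sqrt m)$ by \eqref{eq:Bsize}.

\paragraph{Step 6: the self-consistent equation.}
Fix $z$ with $\operatorname{Im}z>2\varsigma$, and let $\Pi\in\{I,P\}$. Put
\[
G=(z-\vartheta P-W)^{-1},\qquad g=\ntr G,\qquad J=(z-\vartheta P-\varsigma^2g)^{-1},\qquad \mathcal E=\ntr[\Pi(G-J)].
\]
Since $\operatorname{Im}g\le0$, both $G$ and $J$ have norm at most $1/\operatorname{Im}z$. We have $G-J=J(W-\varsigma^2g)G$. With the bounded random matrix $A=\overline{\mathcal E}\,\Pi J$, this gives
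\begin{equation}\label{eq:E2}
|\mathcal E|^2=\ntr(WGA)-\varsigma^2\,\ntr(G)\,\ntr(GA).
\end{equation}
By the resolvent identity, \eqref{eq:R}, \eqref{eq:V} and $d/m\le m^{-1/2}$,
\[
\|G-G^{(i)}-G^{(i)}V_iG^{(i)}\|_\op=\tO(m^{-1/2}).
\]
Consequently $g$ and $\ntr(\Pi G)$ change by $\tO(m^{-1/2})$ when $\zeta_i$ is removed, and so $\|A-A^{(i)}\|_\op=\tO(m^{-1/2})$.

Set $F_1=G^{(i)}$ and $F_2=G^{(i)}A^{(i)}$. These do not depend on sample $i$, so $\E\tr(V_iF_2)=0$. Therefore
\[
\E\,\ntr(WGA)=\frac1{2d}\sum_i\E\tr\big(V_i(GA-F_2)\big)=\frac1{2d}\sum_i\E\tr(V_iF_1V_iF_2)+o(1).
\]
The error is $\tO(\frac md\cdot\sqrt{d/m}\cdot m^{-1/2})=\tO(d^{-1/2})$. Replacing $V_i$ by its rank-two part in \eqref{eq:V} causes an error of the same size. The trace then becomes
\[
\frac{y^2}{pm^2}\Big[(x^\top F_1x)(w^\top F_2w)+(w^\top F_1w)(x^\top F_2x)+(w^\top F_1x)(w^\top F_2x)+(x^\top F_1w)(x^\top F_2w)\Big].
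\]
By \eqref{eq:forms}, its expectation is $\frac{2\varsigma^2d}{sm}\,\E[\ntr F_1\,\ntr F_2]+o(d/m)$. There are $sm$ indices $i$, and $F_1,F_2$ differ from $G,GA$ by $\tO(\sqrt{d/m})$ in operator norm. Hence
\[
\E\,\ntr(WGA)=\varsigma^2\,\E[\ntr(G)\,\ntr(GA)]+o(1),
\]
and \eqref{eq:E2} shows that $\E|\mathcal E|^2\to0$.

Taking $\Pi=I$ and $\Pi=P$, we obtain
\[
g=\frac\alpha{z-\vartheta-\varsigma^2g}+\frac{1-\alpha}{z-\varsigma^2g}+o_\PP(1),\qquad \ntr(PG)=\frac\alpha{z-\vartheta-\varsigma^2g}+o_\PP(1).
\]
The map in the first equation is $\frac14$-Lipschitz on the closed lower half-plane. So by (F1), $g\to\tau((z-\fy_t)^{-1})$ and $\ntr(PG)\to\tau(\fp(z-\fy_t)^{-1})$ in probability. This holds for an open set of $z$, so the corresponding measures converge weakly in probability. Since $\phi_t$ is bounded and continuous,
\[
\ntr[P\phi_t(\vartheta P+W)]\to\alpha u_{t+1},\qquad \ntr[\phi_t(\vartheta P+W)^2]\to\alpha v_{t+1}.
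\]
By \eqref{eq:split} and \eqref{eq:lip}, the same limits hold for $\widetilde C_S^{t+1}$. This completes the induction. The risk converges because $0\preceq C_S^t\preceq I$. \qed

\section{Proofs of Theorem~\ref{thm:opt} and Propositions~\ref{prop:nopred} and \ref{prop:det}}\label{app:rest}

\paragraph{Proof of Theorem~\ref{thm:opt}.}
(a) Let $\omega_0=\alpha$ and $\omega_{t+1}=q_\alpha(\Lambda\omega_t^{p-1})$. The function $q_\alpha$ is continuous, nondecreasing and at least $\alpha$, so $\omega_t$ increases to $\wR$. Choose $t_*\ge1$ with $\omega_{t_*}>\wR-\epsilon/2$.

In \eqref{eq:se}, $\fy_t$ is a positive multiple of $\sqrt{\gamma_t}\,\fp+\fs$, where $\gamma_t=\Lambda_t(u_t^2/v_t)^{p-1}$. Also $u_0^2/v_0=\omega_0$. By Lemma~\ref{lem:denoise}(b), the conditional expectation of $\fp$ given $\fy_t$ is a nondecreasing function of $\fy_t$ with values in $[0,1]$. Admissible functions $\phi_t$ approximate it arbitrarily well in $L_2$. We can therefore choose $\phi_0,\phi_1,\dots$ in turn so that $u_{t+1}$ and $v_{t+1}$ are as close as we like to $q_\alpha(\gamma_t)$. Finally, $\Lambda_t\to\Lambda$ as $L\to\infty$. By continuity, $1-2u_{t_*}+v_{t_*}$ can be brought within $\epsilon/2$ of $1-\omega_{t_*}$. Theorem~\ref{thm:se} gives the claim.

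(b) Suppose that $\omega<\omega'$ both solve \eqref{eq:fp}. Lemma~\ref{lem:denoise}(c), applied at $\Lambda\omega^{p-1}<\Lambda(\omega')^{p-1}$, gives
\[
\omega^{p-1}(1-\omega)\le(\omega')^{p-1}(1-\omega').
\]
The function $s^{p-1}(1-s)$ is strictly decreasing on $[1-1/p,1]$, so $\omega<1-1/p$. Thus if $\wR\ge1-1/p$, it is the only solution. It is then the unique maximizer of $\Psi$, and Theorem~\ref{thm:bayes} applies.

(c) We always have $\wR\ge\alpha$. The stated bound on $n$ gives $\Lambda\alpha^{p-1}\ge32p$. In that case Lemma~\ref{lem:denoise}(c) gives $\wR\ge q_\alpha(\Lambda\alpha^{p-1})\ge1-1/p$. \qed

\paragraph{Proof of Proposition~\ref{prop:nopred}.}
Given $(U,X)$, the labels are $n$ noisy linear measurements of the standard Gaussian vector $(c_{kj})$. Its posterior mean has a covariance matrix of rank at most $n$ and norm at most $1$. So the optimal predictor $\bar f=\E[f^*\mid U,X,y]$ satisfies $\E\|\bar f\|_{L_2}^2\le n\max_k\nu_k/N_k\le n/N_p$. Its error is $\E\|f^*\|_{L_2}^2-\E\|\bar f\|_{L_2}^2$. \qed

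\paragraph{Proof of Proposition~\ref{prop:det}.}
By \eqref{eq:herm}, $pTT^\top=U^\top\Sigma U\succeq\frac\kappa rP$. Let $\mu=\E\widehat T_1$. Lemma~\ref{lem:krr} gives $\|\mu\mu^\top-TT^\top\|_*=o(1)$. With \eqref{eq:second}, it also gives
\[
r\,\E\|\widehat\Gamma_{12}(I)-\mu\mu^\top\|_F^2\lesssim\frac{rd^{p+1}}{m^2}+\frac{rd}m\to0,
\]
where we used $m^2\gg rd^{p+1}\ge r^2d^2$. By the choice of $\widehat P$, we have $\tr(\widehat\Gamma_{12}(I)(\widehat P-P))\ge0$. Hence
\[
\frac\kappa{2pr}\|\widehat P-P\|_F^2\le\tr\big(TT^\top(P-\widehat P)\big)\le\|\mu\mu^\top-TT^\top\|_*+\sqrt{2r}\,\|\widehat\Gamma_{12}(I)-\mu\mu^\top\|_F .
\]
Taking expectations proves the proposition. \qed

\medskip
Finally, we check that the random link satisfies the hypotheses of Proposition~\ref{prop:det} as $r\to\infty$. The moment bounds follow as in (L1), and \eqref{eq:Tlaw} holds for every rank. For a unit vector $e\in\mathrm{row}(U)$, symmetry gives $\E\|T^\top e\|^2=c_r^2\nu_p/r$. By Hanson--Wright, a deviation of $\epsilon/r$ has probability at most $2e^{-c\epsilon^2N_p/r}$. Since $N_p/r\gg r$, a net argument gives $r\lambda_{\min}(\Sigma)\to p\nu_p$ in probability.

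\end{document}
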